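\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath,amsthm}

\newcommand{\E}[1]{\mathbb E\{#1\}}
\newcommand{\gen}{\textup{gen}}
\newcommand{\etal}{\textit{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A pointwise proof of the information-theoretic bound for transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In transfer learning, a hypothesis is trained at least partly on a source distribution $\mu$ and is tested on a target distribution $\mu'$. Wu, Manton, Aickelin and Zhu bounded its expected generalization error in terms of the mutual information between the hypothesis and each sample, and the Kullback-Leibler (KL) divergence $D(\mu\|\mu')$. We prove their theorem, with the same assumptions and constants, by integrating a single rearrangement of $1+t\leq e^t$. The proof works from the definitions. It needs no variational formula, no Jensen inequality and no auxiliary distribution, and it also gives a condition for equality. Two examples show that the bound is attained by empirical risk minimization, and that the scalar inequality we use is itself a limiting case of the theorem.
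\end{abstract}

\section{Introduction}
A learning algorithm is often deployed on data whose distribution differs from that of most of its training set. Its training loss can then be misleading for two reasons: the hypothesis has adapted to the particular samples, and those samples come from the wrong distribution. A generalization bound for transfer learning has to account for both effects.

Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} measured the first effect by mutual information, and Bu \etal\ \cite{bu} showed that this can be done one sample at a time. The main theorem of Wu \etal\ \cite[Theorem~1]{wu} includes the second effect by adding $D(\mu\|\mu')$ to the information of each source sample. Its proof, written out in \cite{wu-long}, quotes the Donsker-Varadhan variational formula and uses the chain rule for KL divergence. Hellstr\"om and Durisi \cite{hd} derived generalization bounds from an exponential inequality for the information density followed by Jensen's inequality, and Jose \etal\ \cite{jose} carried that method over to transfer meta-learning. Closest to our approach, Chu and Raginsky \cite{chu} integrated a relaxed Young inequality, while Liu \etal\ \cite{liu} recently gave an elementary treatment based on data processing. These last two works control the absolute generalization error, and recover the bound of \cite{xu} only up to constants.

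We use Young's inequality without relaxing it, and choose its two arguments so that its terms integrate to exactly the quantities in the theorem. This tool is classical. Its integrated form is the divergence bound used by Nguyen \etal\ \cite{nwj}, and it is known that shifting the test function by a suitable constant makes that bound as strong as the Donsker-Varadhan inequality \cite{ruderman,agrawal}. The reduction to individual samples is taken from \cite{bu,wu}. This note contributes the following.

\begin{itemize}
\item[1.] We prove \cite[Theorem~1]{wu} in full without quoting any result of information theory. One computation covers source and target samples, both signs of the error, and the integrability of an unbounded loss.
\item[2.] We read off a condition for equality, and give a learning problem in which the bound is exact while both the mutual information and the divergence are positive.
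\end{itemize}

\section{Problem formulation and main results}
We keep the setting of \cite{wu}. Let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a measurable loss, and let $\mu\ll\mu'$ be the source and target distributions on $\mathcal Z$. Fix $\beta\in(0,1)$ with $\beta n$ an integer. The training samples are independent; those in $S'=(Z_1,\ldots,Z_{\beta n})$ have law $\mu'$ and those in $S=(Z_{\beta n+1},\ldots,Z_n)$ have law $\mu$. An algorithm $P_{W|SS'}$ returns a hypothesis $W$ with marginal law $P_W$.

Logarithms are natural, $0\log0=0$ and $0\cdot\infty=0$. By definition, $D(P\|R)=\int\log\frac{dP}{dR}\,dP$ if $P\ll R$, and $D(P\|R)=\infty$ otherwise. Also $I(W;Z)=D(P_{WZ}\|P_W\otimes P_Z)$.

\subsection{Empirical risk minimization}
Given $\alpha\in[0,1]$, denote the weight and the law of the $i$th sample by
\[
(a_i,\mu_i):=
\begin{cases}
\big(\frac{\alpha}{\beta n},\ \mu'\big), & i\leq\beta n,\\[3pt]
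\big(\frac{1-\alpha}{(1-\beta)n},\ \mu\big), & i>\beta n.
\end{cases}
\]
The weights sum to one. The population and empirical risks are
\[
L_{\mu'}(w):=\int\ell(w,z)\,d\mu'(z),\quad
\hat L_\alpha(w):=\sum_{i=1}^n a_i\ell(w,Z_i),
\]
and the generalization error is
\[
\gen(W,S,S'):=L_{\mu'}(W)-\hat L_\alpha(W).
\]
Empirical risk minimization (ERM) returns a minimizer of $\hat L_\alpha$. As in \cite[Remark~1]{wu}, we allow any algorithm, so ERM is a special case.

\subsection{Upper bound on generalization errors}
Write $Q:=P_W\otimes\mu'$ and $m:=\int\ell\,dQ=\E{L_{\mu'}(W)}$. The assumption of \cite{wu} is that, under $Q$, the cumulant generating function of the centered loss is at most $\psi$ on an interval $(b_-,b_+)$ with $b_-<0<b_+$. In other words, $m$ is finite and
\begin{equation}
\int e^{\lambda(\ell-m)-\psi(\lambda)}\,dQ\leq1,\qquad b_-<\lambda<b_+.
\label{eq:cgf}
\end{equation}
No convexity or smoothness of $\psi$ is required. Set
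\begin{align*}
\psi_-^{*-1}(x)&:=\inf_{0<\lambda<-b_-}\frac{x+\psi(-\lambda)}{\lambda},\\
\psi_+^{*-1}(x)&:=\inf_{0<\lambda<b_+}\frac{x+\psi(\lambda)}{\lambda}.
\end{align*}
These are the functions in \cite{wu}, with the undefined quotient at $\lambda=0$ left out.

\begin{theorem}[Wu \etal\ \cite{wu}]
\label{thm:main}
Assume \eqref{eq:cgf}, and let $K_i:=I(W;Z_i)+D(\mu_i\|\mu')$. Thus $K_i=I(W;Z_i)$ for a target sample and $K_i=I(W;Z_i)+D(\mu\|\mu')$ for a source sample. Then
\begin{align*}
\E{\gen(W,S,S')}&\leq\sum_{i=1}^n a_i\,\psi_-^{*-1}(K_i),\\
-\E{\gen(W,S,S')}&\leq\sum_{i=1}^n a_i\,\psi_+^{*-1}(K_i).
\end{align*}
\end{theorem}

\begin{proof}
For $x\geq0$ and $u\in\mathbb R$ we have Young's inequality
\begin{equation}
xu\leq x\log x+e^u-x.
\label{eq:young}
\end{equation}
It is clear for $x=0$, and for $x>0$ it is $1+t\leq e^t$ at $t=u-\log x$, multiplied by $x$.

Put $g_i:=m-\E{\ell(W,Z_i)}$. Since $\E{\gen(W,S,S')}=\sum_i a_ig_i$, it suffices to show that $g_i\leq\psi_-^{*-1}(K_i)$ and $-g_i\leq\psi_+^{*-1}(K_i)$. We may assume $K_i<\infty$. Then the densities
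\[
p(w,z):=\frac{dP_{WZ_i}}{d(P_W\otimes\mu_i)}(w,z),\qquad
q(z):=\frac{d\mu_i}{d\mu'}(z)
\]
exist, and $pq\,dQ=dP_{WZ_i}$. For nonzero $\lambda\in(b_-,b_+)$, take $x=pq$ and $u=\lambda(\ell-m)-\psi(\lambda)$ in \eqref{eq:young}:
\begin{equation}
pq\,u\leq pq\log p+pq\log q+e^u-pq.
\label{eq:pointwise}
\end{equation}
Integrate against $Q$. The first two terms on the right give $I(W;Z_i)$ and $D(\mu_i\|\mu')$ by definition. The third gives at most $1$ by \eqref{eq:cgf}, and the last gives $-1$. The integral on the left is defined because $\ell\geq0$. Hence
\begin{equation}
-\lambda g_i-\psi(\lambda)\leq K_i.
\label{eq:key}
\end{equation}
Add $\psi(\lambda)$ and divide by $|\lambda|$. The infimum over $\lambda<0$ is the required bound on $g_i$, and the infimum over $\lambda>0$ is the required bound on $-g_i$.
\end{proof}

\begin{remark}
We did not assume that $\E{\ell(W,Z_i)}$ is finite. When $K_i<\infty$, this follows from \eqref{eq:key} with $\lambda>0$. The proof also applies unchanged to dependent samples with arbitrary laws $\mu_i$, and to any non-negative weights summing to one.
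\end{remark}

\begin{remark}
\label{rem:equality}
Equality holds in \eqref{eq:young} exactly when $x=e^u$. So, for $K_i<\infty$, equality holds in \eqref{eq:key} exactly when
\[
dP_{WZ_i}=e^{\lambda(\ell-m)-\psi(\lambda)}\,dQ.
\]
Note that this identity also forces equality in \eqref{eq:cgf} at $\lambda$.
\end{remark}

The two corollaries of the theorem in \cite{wu} follow at once.

\begin{corollary}[Source samples only]
\label{cor:source}
Suppose that all $n$ samples have law $\mu$ and weight $1/n$, that is, $\alpha=\beta=0$. Under \eqref{eq:cgf}, both bounds of Theorem~\ref{thm:main} hold with $a_i=1/n$ and $K_i=I(W;Z_i)+D(\mu\|\mu')$.
\end{corollary}
\begin{proof}
Take $(a_i,\mu_i)=(1/n,\mu)$ in the proof above.
\end{proof}

\begin{corollary}[Subgaussian loss]
In either setting, if \eqref{eq:cgf} holds on $\mathbb R$ with $\psi(\lambda)=r^2\lambda^2/2$, then
\[
|\E{\gen(W,S,S')}|\leq\sum_{i=1}^n a_i\sqrt{2r^2K_i}.
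\]
\end{corollary}
\begin{proof}
For $r>0$, the infimum of $x/\lambda+r^2\lambda/2$ over $\lambda>0$ is $\sqrt{2r^2x}$. The same holds for $r=0$ if we read the square root as $\infty$ when $x=\infty$.
\end{proof}

\subsection{Comparison with earlier proofs}
The substance of the theorem is \eqref{eq:key}. Starting from the definitions, the two established methods reach it as follows.

The \emph{variational method} \cite{bu,wu-long} first needs the Donsker-Varadhan inequality. The usual proof of that inequality builds an exponentially tilted distribution from $Q$, and shows by Jensen's inequality that the divergence from it is non-negative. The inequality is then applied to $\lambda\ell$, and the resulting term $D(P_{WZ_i}\|Q)$ is evaluated by the chain rule.

The \emph{information density method} \cite{hd,jose} first rewrites \eqref{eq:cgf} as a bound on an expectation under the joint law. This divides the integrand by the density, so one must either discard the set where the density vanishes or assume mutual absolute continuity. Jensen's inequality then moves the expectation into the exponent.

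The proof above has no such intermediate stage. It uses \eqref{eq:cgf} in the form in which it is given, and all integrals are taken against $Q$. The densities are allowed to vanish, the chain rule is reduced to $\log pq=\log p+\log q$, and the only inequality between integrals is monotonicity. The earlier proofs are already short once their tools are granted, so the saving lies in prerequisites and in the number of steps. We claim no new change of measure inequality.

\section{Examples}
Neither example is needed for the proof. They show how closely \eqref{eq:young} fits the theorem.

\subsection{Majority vote under a domain shift}
Let $\mathcal W=\{0,1\}$, $\mathcal Z=\{0,1\}^2$ and
\[
\ell(w,(x,y))=\mathbf 1\{w\neq x\}+y.
\]
Fix an odd $n\geq3$, and let $\epsilon\in(0,1/2)$ be the probability that the majority of $n$ independent fair bits differs from the first bit. Let $\mu'$ be uniform. Under $\mu$, let $X$ be a fair bit and let $Y$ be an independent Bernoulli$(\epsilon)$ variable. Take $\alpha=\beta=0$.

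The ERM solution $W$ is the majority of $X_1,\ldots,X_n$. By symmetry $W$ is a fair bit, so $Q$ is uniform on eight points and $m=1$. We use the exact cumulant generating function $\psi(\lambda)=2\log\cosh(\lambda/2)$. Since $Y_i$ is independent of $(W,X_i)$,
\[
\frac{dP_{WZ_i}}{dQ}=4\,\epsilon^{\ell}(1-\epsilon)^{2-\ell}
=e^{\lambda(\ell-1)-\psi(\lambda)}
\]
at $\lambda=\log\frac{\epsilon}{1-\epsilon}<0$. By Remark~\ref{rem:equality}, equality holds in \eqref{eq:key} for every $i$. The first bound in Corollary~\ref{cor:source} is therefore exact, and both of its sides equal $1-2\epsilon$. Here
\[
I(W;Z_i)=D(\mu\|\mu')=\log2-h(\epsilon)>0,
\]
where $h$ is the binary entropy. For instance, $n=3$ gives $\epsilon=1/4$, and the error and its bound are both $1/2$.

\subsection{Rare losses}
Let $\mathcal W$ be a single point, $\mathcal Z=\{0,1\}$ and $\ell(w,z)=z$. Take $n=2$, $\beta=1/2$ and $\alpha=0$. For fixed $x>0$ and small $\delta>0$, let $\mu'$ be Bernoulli$(\delta)$ and let $\mu$ be Bernoulli$(x\delta)$. The mutual information vanishes and the expected generalization error is $(1-x)\delta$. With the exact choice $\psi(\lambda)=\log(1+\delta(e^\lambda-1))-\lambda\delta$, the two bounds of Theorem~\ref{thm:main} say that
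\[
\lambda x\delta\leq D(\mu\|\mu')+\log\big(1+\delta(e^\lambda-1)\big)
\]
for all $\lambda\neq0$. Moreover,
\begin{align*}
D(\mu\|\mu')&=x\delta\log x+(1-x\delta)\log\frac{1-x\delta}{1-\delta}\\
&=\delta\,(x\log x+1-x)+O(\delta^2).
\end{align*}
Dividing by $\delta$ and letting $\delta\to0$ gives $x\lambda\leq x\log x+e^\lambda-x$, and the cases $x=0$ and $\lambda=0$ follow by continuity. This is \eqref{eq:young}. The one inequality used in our proof is thus a limiting case of the theorem itself.

\begin{thebibliography}{99}
\bibitem{russo} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{bu} Y. Bu, S. Zou, and V. V. Veeravalli, ``Tightening mutual information based bounds on generalization error,'' arXiv:1901.04609, 2019.
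\bibitem{wu} X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, ``Information-theoretic analysis for transfer learning,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 2819--2824, arXiv:2005.08697.
\bibitem{wu-long} X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, ``On the generalization for transfer learning: An information-theoretic analysis,'' arXiv:2207.05377, 2022.
\bibitem{hd} F. Hellstr\"om and G. Durisi, ``Generalization bounds via information density and conditional information density,'' arXiv:2005.08044, 2020.
\bibitem{jose} S. T. Jose, O. Simeone, and G. Durisi, ``Transfer meta-learning: Information-theoretic bounds and information meta-risk minimization,'' arXiv:2011.02872, 2020.
\bibitem{chu} Y. Chu and M. Raginsky, ``A unified framework for information-theoretic generalization bounds,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2305.11042.
\bibitem{liu} Y. Liu, Y. Fan, and D. G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.
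\bibitem{nwj} X. Nguyen, M. J. Wainwright, and M. I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 11, 2010.
\bibitem{ruderman} A. Ruderman, M. D. Reid, D. Garc\'ia-Garc\'ia, and J. Petterson, ``Tighter variational representations of $f$-divergences via restriction to probability measures,'' in \emph{Proc. ICML}, 2012.
\bibitem{agrawal} R. Agrawal and T. Horel, ``Optimal bounds between $f$-divergences and integral probability metrics,'' \emph{J. Mach. Learn. Res.}, vol. 22, pp. 1--59, 2021.
\end{thebibliography}

\end{document}
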